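\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diag}{\mathrm{diag}}

\title{The Cost of Normalization: Tight Memory Bounds\\ for the HyperAttention Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HyperAttention approximates attention to spectral error $\eps$ using a sample of keys shared by all queries. Its analysis asks for about $\kappa^7\alpha^2/\eps^6$ keys, where $\alpha/n$ bounds the squared column norms of the softmax matrix and $\kappa$ bounds the ratio of the unnormalized row sums. We determine how far this can be lowered by any method that replaces the keys and values with a summary. For $n\ge d\alpha/\eps^2$ tokens in dimension $d$, the optimal size is
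\[
\widetilde\Theta\Big(\min\Big\{\frac{d\alpha^2}{\eps^4},\ \alpha\Big(\frac{nd^2}{\eps^4}\Big)^{1/3},\ \frac{\sqrt{nd\alpha}}{\eps}\Big\}\Big)\quad\text{bits}.
\]
On long contexts, the worst-case error therefore falls only as the fourth root of the memory. The lower bound is unconditional. It holds for $\kappa\le2$, for summaries built with knowledge of the queries, and when the largest entries of every row are supplied for free. The upper bound needs no assumption on $\kappa$. For estimating the normalizers, which is the main step of HyperAttention, the optimal number of keys is $\widetilde\Theta(\alpha^2/\eps^4+\alpha\kappa^2/\eps^2)$ on long contexts. Finally, exempting a single attention sink from the column bound raises the optimal size to $\widetilde\Theta(\sqrt{nd\alpha}/\eps)$.
\end{abstract}

\section{Introduction}

An attention layer~\cite{vaswani} compares each of $n$ queries with each of $n$ keys, which becomes expensive on long contexts. A common remedy is to replace the keys and values by something small and let every query attend to that. The replacement may be a sample~\cite{kde,hyper}, a coreset~\cite{balance,wildcat,lak}, or a vector of features or moments~\cite{performer,as}.

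HyperAttention, due to Han et al.~\cite{hyper}, gives a spectral guarantee for sampling without bounding the norms of queries and keys. It assumes instead that a column-norm parameter $\alpha$ and a condition number $\kappa$ are small. The product with the values is then estimated at the usual Monte Carlo rate $\eps^{-2}$. The softmax normalizers are much more expensive: Lemma~1 of~\cite{hyper} uses $\kappa^7\alpha^2\eps^{-6}\log n$ keys for them. Recent comparisons still use this bound~\cite[Appendix~J.5]{wildcat}. One might expect that a better estimator would bring it down to about $\alpha/\eps^2$.

Known lower bounds do not settle this. The running-time bounds of~\cite{as,gupta,hard} are conditional and concern other notions of error. The space and coreset bounds of~\cite{haris,balance,chen,lak,cohen} concern a query that arrives after the cache has been compressed. Those that depend on the accuracy are governed by the norms of the queries and keys, and grow no faster than $\eps^{-2}$. Haverbeck et al.~\cite{risk} study mean squared error over a distribution of queries. We know of no earlier lower bound in terms of $\alpha$ and $\kappa$. In this work we show that the right number of keys is the \emph{square} of $\alpha/\eps^2$, and that no other kind of summary does better.

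\subsection{Problem Statement}

For $Q,K,V\in\R^{n\times d}$, let $A=\exp(QK^\top)$ entrywise. Let $D$ be the diagonal matrix of the row sums $D_i$ of $A$, and let $P=D^{-1}A$ be the softmax matrix. We write $\norm{\cdot}$ for the operator norm of a matrix and the Euclidean norm of a vector. An input is \emph{$\alpha$-bounded} if $\norm{Pe_j}^2\le\alpha/n$ for every $j$, which forces $\alpha\ge1$. Its \emph{condition number} is $\max_iD_i/\min_iD_i$. These are the two parameters of~\cite{hyper}, taken with the empty mask.

We study both guarantees of that paper. The first asks for an output $\widehat O$ with
\begin{equation}\label{eq:out}
\norm{\widehat O-PV}\le\eps\norm{P}\norm{V}.
\end{equation}
The second asks for a nonnegative diagonal matrix $Z$, written $\widetilde D^{-1}$ in~\cite{hyper}, with
\begin{equation}\label{eq:norm}
\norm{(Z-D^{-1})A}\le\eps\norm{P}.
\end{equation}

\begin{definition}[Summary scheme]
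A summary scheme of size $s$ consists of an encoder and a decoder with shared randomness and unlimited computation. The encoder sees $Q,K,V$ and writes $s$ bits. The decoder sees $Q$ and these bits. On every input in the class under consideration, its output must meet the required guarantee with probability at least $2/3$.

The decoder has \emph{$b$ free entries} if it is also given $V$ and the positions and values of the $b$ largest entries in each row of $A$, with ties broken by index.
\end{definition}

When counting bits, we take the input entries to be fixed-point numbers with $c_0\log n$ bits, for a sufficiently large constant $c_0$. A method that works from $m$ retained or synthetic tokens at this precision is a scheme of size $O(md\log n)$, however the tokens are chosen. The state of a linear-attention method is also a summary. So is the transcript of any protocol between a device holding $(K,V)$ and a device that holds $Q$ and produces the output. Free entries model an ideal version of the hashing step that HyperAttention uses to locate large entries.

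\subsection{Our Contributions}

Our lower bounds are stated for
\begin{equation}\label{eq:range}
d\ge7,\qquad \alpha\ge128,\qquad 0<\eps\le1/200,\qquad n\ge d\alpha/\eps^2 .
\end{equation}
The constants are not optimized, and $\widetilde\Theta$ hides powers of $\log n$. Define
\[
\Lambda_1=\frac{d\alpha^2}{\eps^4},\qquad
\Lambda_2=\alpha\Big(\frac{nd^2}{\eps^4}\Big)^{1/3},\qquad
\Lambda_3=\frac{\sqrt{nd\alpha}}{\eps},\qquad
\Lambda=\min\{\Lambda_1,\Lambda_2,\Lambda_3\}.
\]

Our main result, Theorem~\ref{thm:main}, is that the optimal size for~\eqref{eq:out} lies between $\Omega(\Lambda)$ and $O(\Lambda\log^2n)$. In the near-linear regime of HyperAttention, where $d$, $\alpha$ and $1/\eps$ are $n^{o(1)}$, we have $\Lambda=d\alpha^2/\eps^4$, and even $n^{1-o(1)}$ free entries per row do not help.

The two guarantees depend differently on the condition number. For~\eqref{eq:out} it plays no role. We give an algorithm with the same factored output as HyperAttention that uses $O(\alpha^2/\eps^4+d\alpha/\eps^2+d\log d)$ keys for every $\kappa$ (Theorem~\ref{thm:alg}). For~\eqref{eq:norm} it costs an additive $\alpha\kappa^2/\eps^2$. Consequently, the exponents $(7,2,6)$ of $(\kappa,\alpha,1/\eps)$ in~\cite[Lemma~1]{hyper} can be lowered to $(2,2,4)$, and none can be lowered further (Corollary~\ref{cor:exp}).

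The language-model measurements of $\alpha$ in~\cite[Section~4.3]{hyper} omit the first 32 columns, which tend to be heavy. We show that this exemption changes the problem. With constant $\alpha$, $\kappa$, $\eps$ and $d$, one exempt column raises the number of keys needed from $O(1)$ to $\widetilde\Theta(\sqrt n)$ (Theorem~\ref{thm:sink}).

Our starting point is an estimate in the proof of~\cite[Lemma~1]{hyper}: any $t$ rows of an $\alpha$-bounded softmax matrix have operator norm $O((\alpha t/n)^{1/4})$. We build rows that attain this fourth root and whose normalizers also carry many independent bits. Storing bits in a cache is the usual route to space bounds~\cite{haris,balance,lak}, and reading a normalizer through auxiliary keys appears in~\cite{gupta,hard}. The new element is the use of two different scales to fit this information under the column bound. The $\kappa^2$ term uses the counting argument for approximate membership~\cite{carter}. Our algorithm borrows the idea of filtering from robust statistics~\cite{robust}.

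\section{Preliminaries}

Since $P\one=\one$, we always have $\norm P\ge1$. We use the matrix Chernoff bounds~\cite[Theorem~1.1]{tropp} in the following form. Let $X$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$. If $\mu_{\min}$ and $\mu_{\max}$ are the extreme eigenvalues of $\E X$, then
\begin{equation}\label{eq:chernoff}
\Pr[\lambda_{\min}(X)\le\mu_{\min}/2]\le Ne^{-\mu_{\min}/(8R)},\qquad
\Pr[\lambda_{\max}(X)\ge2\mu_{\max}]\le Ne^{-\mu_{\max}/(3R)}.
\end{equation}

The next lemma is a form of Schur's test. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:schur}
Let $E\in\R^{n\times m}$, let $\omega_1,\dots,\omega_m>0$, and put $\rho_i=\sum_\ell\omega_\ell|E_{i\ell}|$. Then
\[
\norm{E\,\diag(\sqrt\omega)}^2\le\max_\ell\sum_i\rho_i|E_{i\ell}|\le\norm\rho\cdot\max_\ell\norm{Ee_\ell}.
\]
In particular, $\norm P^2$ is at most the largest column sum of $P$.
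\end{lemma}

Let $\pi$ be a distribution on $[n]$ with $\pi_j\ge1/(2n)$ for all $j$. Draw $j_1,\dots,j_m$ independently from $\pi$, and put $\omega_\ell=1/(m\pi_{j_\ell})$. The \emph{sampling matrix} $S\in\R^{m\times n}$ has rows $\sqrt{\omega_\ell}\,e_{j_\ell}^\top$. The following facts are standard from approximate matrix multiplication~\cite{dk} and ridge leverage score sampling~\cite{cmm}.

\begin{lemma}\label{lem:sample}
Let $P$ be any $n\times n$ matrix whose squared column norms are at most $\alpha/n$.
\begin{enumerate}
\item[(a)] For every fixed matrix $X$ with $n$ rows, $\E\norm{P(S^\top S-I)X}_F^2\le2\alpha\norm X_F^2/m$.
\item[(b)] Let $\lambda=32\alpha\ln n/m$. With probability at least $1-1/n$, we have $PP^\top\preceq2PS^\top SP^\top+\lambda I$.
\end{enumerate}
\end{lemma}

\section{Hard Instances}

\paragraph{Hiding bits in $D$.}
We first describe the construction for long contexts, ignoring constants. Take $t=\eps^4n/\alpha$ special queries. Each spreads a constant share of its attention over the same $h=\eps^2n/\alpha$ \emph{reference keys}. These columns have squared norm $t/h^2=\alpha/n$, and together they form a block of operator norm $\sqrt{t/h}=\eps$. If $V$ is the indicator of the reference keys, then~\eqref{eq:out} forces the decoder to normalize most special rows to within a small constant relative error.

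Another constant share of each special row may lie on one of $k$ groups of $n/k$ \emph{hidden keys}. Only $t/k$ rows use a given group, so its columns have squared norm $tk/n^2$. The column bound thus allows $k=n\alpha/t=\alpha^2/\eps^4$ groups. A group can switch its share on or off separately for $\Omega(d)$ kinds of query, and the output reveals most of these $\Omega(dk)$ choices. Fixed \emph{decoy keys} with larger entries make the free entries useless.

On shorter contexts there are too few special rows to read all the bits. We then reduce the hidden share and use more rows. Optimizing the share gives the three terms of $\Lambda$.

\begin{lemma}[Hidden bits]\label{lem:bits}
Assume~\eqref{eq:range}. Every scheme that achieves~\eqref{eq:out}, or achieves~\eqref{eq:norm}, on all $\alpha$-bounded inputs of condition number at most $2$ has size $\Omega(\Lambda)$. This holds even with $\lfloor nd/(28\Lambda)\rfloor$ free entries. If the first column of $P$ is exempt from the column bound, both statements hold with $\Lambda_3$ in place of $\Lambda$.
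\end{lemma}

\paragraph{The price of the condition number.}
In our second construction, about an $\eps^2/\kappa^2$ fraction of the rows have hidden mass $\kappa/2$. Underestimating their normalizers magnifies the hidden entries by a factor of order $\kappa$, and overlooking even one hidden group violates~\eqref{eq:norm}. Overestimating the normalizers of many other rows also violates it. The summary must therefore describe a small superset of the heavy rows.

\begin{lemma}[Hidden set]\label{lem:set}
Assume~\eqref{eq:range}, $\kappa\ge4$ and $n\ge\alpha\kappa^4/\eps^4$. Every scheme that achieves~\eqref{eq:norm} on all $\alpha$-bounded inputs of condition number at most $\kappa$ has size $\Omega(\alpha\kappa^2/\eps^2)$. This holds even with $\lfloor n\eps^4/(\alpha^2\kappa^6)\rfloor$ free entries.
\end{lemma}

\section{Algorithm}

\paragraph{Filtering the estimates of $D$.}
The natural estimate of $D_i$ is $\widehat D_i=\sum_\ell\omega_\ell A_{ij_\ell}$. If the sample misses the large entries of a row, this estimate is too small and the rest of the row is inflated. One cannot detect this from that row alone. However, many inflated rows that load the same sampled column will violate the column bound, and this violation can be seen. Algorithm~\ref{alg} discards rows until no violation remains.

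\begin{algorithm}[t]
\caption{Filtered normalization}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf input}: $Q,K\in\R^{n\times d}$, a bound $\alpha$, a distribution $\pi\ge1/(2n)$, and an integer $m\le n$
\STATE Draw the sampling matrix $S$ from $\pi$
\STATE Compute $\widehat D_i=\sum_\ell\omega_\ell A_{ij_\ell}$ and $B_{i\ell}=A_{ij_\ell}/\widehat D_i$ for all $i\in[n]$ and $\ell\in[m]$
\STATE Let $U$ be $[n]$ without the $\min\{n,\lceil400n\alpha/m\rceil\}$ rows of smallest $\widehat D_i$\label{line:trim}
\FOR{$\ell=1,\dots,m$}
\WHILE{$\sum_{i\in U}B_{i\ell}^2>8\alpha/n$}
\STATE Remove one row $i$ from $U$, chosen with probability proportional to $B_{i\ell}^2$\label{line:filter}
\ENDWHILE
\ENDFOR
\STATE {\bf return} $S$ and the diagonal matrix $Z$ with $Z_{ii}=1/\widehat D_i$ on $U$ and $Z_{ii}=0$ elsewhere
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Filtering]\label{lem:filter}
On every $\alpha$-bounded input, $\E\norm{(ZA-P)S^\top}^2\le90\alpha/\sqrt m$. If the condition number is at most $\kappa$, then also $\norm{ZD-I}\le2\kappa$ with probability at least $0.98$.
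\end{lemma}

The first bound concerns only the sampled columns and does not involve $\kappa$. Using the same sample for the product with $V$ therefore removes $\kappa$ from the final guarantee.

\begin{theorem}[Sampling guarantee]\label{thm:alg}
Algorithm~\ref{alg} uses $O(nmd+n\log n)$ arithmetic operations and exponentials. There is an absolute constant $C$ such that, on every $\alpha$-bounded input and for $0<\eps<1$, each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] If $\pi_j=\frac1{2n}+\frac{\norm{V_{j,:}}^2}{2\norm V_F^2}$ and $m\ge C(\alpha^2/\eps^4+d\alpha/\eps^2+d\log d)$, then $\widehat O=ZAS^\top SV$ satisfies~\eqref{eq:out}.
\item[(b)] If $\pi$ is uniform, the condition number is at most $\kappa$, and $m\ge C(\alpha^2/\eps^4+\alpha\kappa^2\eps^{-2}\log n)$, then $Z$ satisfies~\eqref{eq:norm}.
\end{enumerate}
\end{theorem}

If the required $m$ exceeds $n$, one computes attention exactly. If a finite $\widetilde D=Z^{-1}$ is wanted, the zeros on the diagonal of $Z$ can be replaced by sufficiently small positive numbers.

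\paragraph{Main Theorem.}
An encoder can improve on sampling in two ways. It can fit new values to the sampled keys, and it can record the normalizers that the sample estimates worst. With these additions we match Lemma~\ref{lem:bits} over the whole range~\eqref{eq:range}.

\begin{theorem}[Optimal summary size]\label{thm:main}
Assume~\eqref{eq:range}. There is a scheme of size $O(\Lambda\log^2n)$ that achieves~\eqref{eq:out} on all $\alpha$-bounded inputs. Every such scheme has size $\Omega(\Lambda)$, even if the condition number is at most $2$ and the decoder has $\lfloor nd/(28\Lambda)\rfloor$ free entries.
\end{theorem}

Since $\Lambda_2=\Lambda_1^{1/3}(\sqrt{nd\alpha})^{2/3}$, we have $\Lambda=\Lambda_1$ whenever $n\ge d\alpha^3/\eps^8$. In this range a method that works from retained keys needs $\Omega(\alpha^2/(\eps^4\log n))$ of them. If it scores every query against every retained key, it computes $n$ times that many inner products.

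\begin{corollary}[Optimal exponents]\label{cor:exp}
Assume~\eqref{eq:range}, $\kappa\ge4$ and $n\ge d\alpha^3\kappa^4/\eps^8$. On $\alpha$-bounded inputs of condition number at most $\kappa$, guarantee~\eqref{eq:norm} can be achieved from
\[
\widetilde O\big(\alpha^2/\eps^4+\alpha\kappa^2/\eps^2\big)
\]
uniformly sampled keys. Already for $d=7$, this is optimal up to logarithmic factors, for every way of choosing the keys and every estimator. In particular, a bound of the form $\kappa^{a_1}\alpha^{a_2}\eps^{-a_3}\,\mathrm{polylog}(n)$ is achievable if and only if $a_1\ge2$, $a_2\ge2$ and $a_3\ge4$.
\end{corollary}

This applies to~\cite[Lemma~1]{hyper}, which is stated for every mask. With the empty mask, the estimator there depends on $K$ only through the sampled keys and one scalar threshold, for which $O(\log n)$ bits of precision suffice.

\subsection{Attention Sinks}

Language models often direct much of their attention to a few initial tokens, called sinks~\cite{sinks}. Storing these tokens exactly is cheap. The weight that a query gives to a sink, however, depends on its entire normalizer. A single sink can therefore take the place of all the reference keys in our construction.

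\begin{theorem}[Exempt columns]\label{thm:sink}
Assume~\eqref{eq:range}, and fix a constant integer $c\ge1$. Consider inputs with $\norm{Pe_j}^2\le\alpha/n$ for all $j>c$. The optimal size of a scheme for~\eqref{eq:out} lies between $\Omega(\Lambda_3)$ and $O(\Lambda_3\log^2n)$. The lower bound holds for condition number at most $2$.
\end{theorem}

\section{Conclusion}

Under the column bound of HyperAttention, normalization dictates the size of a summary. On long contexts it requires about $\alpha^2/\eps^4$ keys, and no encoding is more compact by more than logarithmic factors. The condition number is needed for the intermediate guarantee~\eqref{eq:norm} but not for the output, whereas the column bound cannot be relaxed on even one column. Our lower bounds concern memory and communication. They do not give a bound on the work per query of algorithms in which each query explores its own part of the full key set.

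\begin{thebibliography}{99}\small
\bibitem{as} J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
\bibitem{carter} L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. STOC, 1978.
\bibitem{chen} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem{performer} K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
\bibitem{cmm} M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.
\bibitem{cohen} O. I. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327, 2026.
\bibitem{robust} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
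\bibitem{dk} P. Drineas and R. Kannan. Fast Monte-Carlo algorithms for approximate matrix multiplication. FOCS, 2001.
\bibitem{gupta} S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
\bibitem{hyper} I. Han, R. Jayaram, A. Karbasi, V. Mirrokni, D. P. Woodruff, and A. Zandieh. HyperAttention: long-context attention in near-linear time. arXiv:2310.05869, 2023.
\bibitem{haris} T. Haris and K. Onak. Compression barriers for autoregressive transformers. COLT, 2025.
\bibitem{risk} L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.
\bibitem{hard} L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
\bibitem{balance} E. Kochetkova, K. Sheth, I. Han, A. Zandieh, and M. Kapralov. Streaming attention approximation via discrepancy theory. arXiv:2502.07861, 2025.
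\bibitem{lak} E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem{wildcat} T. Schr\"oder and L. Mackey. WildCat: near-linear attention in theory and practice. arXiv:2602.10056, 2026.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 12:389--434, 2012.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
\bibitem{sinks} G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.
\bibitem{kde} A. Zandieh, I. Han, M. Daliri, and A. Karbasi. KDEformer: accelerating transformers via kernel density estimation. ICML, 2023.
\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app}

We begin with the two preliminary lemmas.

\begin{proofof}{Lemma~\ref{lem:schur}}
For a unit vector $x$, Cauchy--Schwarz gives
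\[
\Big(\sum_\ell E_{i\ell}\sqrt{\omega_\ell}\,x_\ell\Big)^2\le\rho_i\sum_\ell|E_{i\ell}|x_\ell^2 .
\]
Summing over $i$ proves the first inequality. The second is Cauchy--Schwarz again. For the last claim take $E=P$ and $\omega=\one$, so that $\rho=\one$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:sample}}
(a) The matrix $PS^\top SX$ is an average of $m$ independent unbiased estimates $Pe_jX_{j,:}/\pi_j$ of $PX$. Its mean squared error is at most $\frac1m\sum_j\norm{Pe_j}^2\norm{X_{j,:}}^2/\pi_j\le2\alpha\norm X_F^2/m$.

(b) Put $M=PP^\top+\lambda I$. The matrix $M^{-1/2}(PS^\top SP^\top+\lambda I)M^{-1/2}$ has expectation $I$. Each sample contributes a summand of norm at most
\[
\omega_\ell\norm{Pe_{j_\ell}}^2/\lambda\le2\alpha/(m\lambda)=1/(16\ln n).
\]
Split the remaining term $\lambda M^{-1}$ into deterministic summands that obey the same bound. By~\eqref{eq:chernoff}, with probability at least $1-ne^{-2\ln n}$ we have $PS^\top SP^\top+\lambda I\succeq M/2$. Rearranging gives the claim.
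\end{proofof}

For the lower bounds we first design an ideal matrix $A^0$, which has zero entries, and then realize it approximately. Set
\[
\zeta=\eps/10,\qquad L=\lceil\ln(2n/\zeta)\rceil,\qquad
\xi(g)=L\cdot(-g^2,2g,-1),\qquad \psi(g)=(1,g,g^2).
\]
Then $\langle\xi(g),\psi(g')\rangle=-L(g-g')^2$.

\begin{lemma}[Realization]\label{lem:real}
Assume~\eqref{eq:range}. Let $A^0$ have row sums $D^0_i\ge1$, and suppose that its $j$th column has entries in $\{0,a_j\}$, where $0<a_j\le1$. Let $P^0$ be $A^0$ with its rows normalized to sum to one. Let $\beta_j$ be within $\zeta/(4n)$ of $\ln a_j$. Suppose that $(QK^\top)_{ij}$ equals $\beta_j$ when $A^0_{ij}>0$, and is at most $\beta_j-L$ otherwise. Then:
\begin{enumerate}
\item[(a)] $|A_{ij}-A^0_{ij}|\le\zeta/n$ and $|D_i-D_i^0|\le\zeta$;
\item[(b)] if $n\norm{P^0e_j}^2\le\alpha/2$, then $n\norm{Pe_j}^2\le\alpha$;
\item[(c)] if all column sums of $P^0$ are at most $c$, where $c\ge1$, then $\norm P^2\le1.01c$.
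\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:real}}
The entrywise error is at most $e^{\zeta/(4n)}-1$ on the support of $A^0$, and at most $2e^{-L}$ elsewhere. This proves (a). It follows that $P_{ij}\le(P^0_{ij}+\zeta/n)/(1-\zeta)$. Since $\zeta\le1/2000$, the triangle inequality gives (b), and Lemma~\ref{lem:schur} gives (c).
\end{proofof}

In both constructions, each $\beta_j$ can be written with $O(\log n)$ bits, and all other coordinates are integers of magnitude $n^{O(1)}$.

\begin{proofof}{Lemma~\ref{lem:bits}}
\emph{Parameters.} Put
\[
p=d-5,\qquad \eta=200\eps,\qquad y=\frac{\alpha}{\eta^2},\qquad F=\frac{y^2}{128},\qquad\gamma=\sqrt{\frac{n\alpha}{32p}}.
\]
Choose $w\in[\eta,1]$ to maximize $\phi(w)=\min\{Fw^2,\gamma/w\}$, and let $k=\lfloor\phi(w)\rfloor$. The maximizer is the point of $[\eta,1]$ nearest to $(\gamma/F)^{1/3}$, so
\[
\phi(w)=\min\{F,\ F^{1/3}\gamma^{2/3},\ \gamma/\eta\}.
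\]
By~\eqref{eq:range}, $\phi(\eta)=\min\{y\alpha/128,\sqrt{ny/(32p)}\}\ge y\ge128$. Hence $k\ge\phi(w)/2\ge y/2$. Since $2d/7\le p\le d$, a term-by-term comparison gives $kp=\Omega(\Lambda)$ and $kp\le\Lambda$.

Next put
\[
T=\frac{n\alpha}{32kw^2},\qquad u=\Big\lfloor\frac{T}{kp}\Big\rfloor,\qquad t=kpu,\qquad
h=\Big\lceil\frac{w^2t}{\eta^2}\Big\rceil,\qquad r=\Big\lfloor\frac n{4k}\Big\rfloor .
\]
The inequality $k\le\gamma/w$ says that $kp\le T$. Thus $u\ge1$ and $T/2\le t\le T$. Moreover,
\[
k\le t\le h\le\frac{2w^2t}{\eta^2}\le\frac{ny}{16k}\le\frac n8,
\qquad\text{and so}\qquad r\ge\frac n{8k}.
\]

\emph{The ideal matrix.} There is one instance for each $\sigma\in\{0,1\}^{k\times p}$. For each \emph{type} $(g,c)\in[k]\times[p]$ there are $u$ special rows. The other $n-t$ rows are ordinary. There are $h$ reference keys, and for each $g\in[k]$ there are $r$ hidden keys and $r$ decoy keys. The remaining keys, at least $n/4$ of them, form the background.

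An ordinary row of $A^0$ is the uniform distribution on the background. A row of type $(g,c)$ has entries
\[
\begin{cases}
1/h&\text{on the reference keys},\\
\sigma_{gc}\,w/(4r)&\text{on the hidden keys of group }g,\\
w/(2r)&\text{on the decoy keys of group }g,
\end{cases}
\]
and zeros elsewhere. The first column of $V$ is the indicator $v$ of the reference keys. The other columns are zero.

\emph{Queries and keys.} We use the following vectors in dimension $2+3+p=d$:
\[
\begin{array}{ll}
\text{ordinary query}&(1,\ -L,\ \xi(0),\ 0)\\
\text{query of type }(g,c)&(1,\ 0,\ \xi(g),\ e_c)\\
\text{reference key }j&(\beta_j,\ 1,\ 0,\ 0)\\
\text{background key }j&(\beta_j,\ 0,\ \psi(0),\ 0)\\
\text{decoy key }j\text{ of group }g&(\beta_j,\ 0,\ \psi(g),\ 0)\\
\text{hidden key }j\text{ of group }g\quad&(\beta_j,\ 0,\ \psi(g),\ -L(\one-\sigma_{g,:})).
\end{array}
\]
They satisfy the hypothesis of Lemma~\ref{lem:real}. The row sums of $A^0$ lie in $[1,7/4]$, so the condition number is at most $2$, and $P^0\le A^0$ entrywise.

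\emph{Column bounds.} A reference column of $A^0$ has sum $t/h\le1$. Using $t\ge T/2$ and $k\le Fw^2$, its squared norm times $n$ is
\[
\frac{nt}{h^2}\le\frac{n\eta^4}{w^4t}\le\frac{64k\eta^4}{\alpha w^2}\le\frac\alpha2 .
\]
A hidden or decoy column has at most $t/k$ nonzero entries, each at most $w/(2r)\le4kw/n$. Its sum is at most $4t/n\le1$, and its squared norm times $n$ is at most $16tkw^2/n\le\alpha/2$. A background column has entries at most $4/n$. Its sum is at most $4$, and its squared norm times $n$ is at most $16$.

By Lemma~\ref{lem:real}, the input is $\alpha$-bounded and $\norm P^2\le4.04$. Since $\norm v^2=h\le2w^2t/\eta^2$, we obtain
\begin{equation}\label{eq:budget}
\eps^2\norm P^2\norm v^2\le\frac{8.08}{200^2}\,w^2t\le\frac{w^2t}{4840}.
\end{equation}

\emph{Free entries.} Neither $Q$ nor $V$ depends on $\sigma$. The only entries of $A$ that do lie in special rows and hidden columns. In each special row they are all smaller than its $r$ decoy entries, because $w/(4r)\ge wk/n>2\zeta/n$. So the $r$ largest entries of every row are independent of $\sigma$. Also $r\ge np/(8\Lambda)\ge nd/(28\Lambda)$.

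\emph{Decoding.} From an output satisfying~\eqref{eq:out}, take its first column $o$. From a matrix $Z$ satisfying~\eqref{eq:norm}, take $o=ZAv$; the decoder can form this vector because $Av$ is independent of $\sigma$. In both cases, \eqref{eq:budget} gives $\norm{o-Pv}^2\le w^2t/4840$.

For $a\in\{0,1\}$ let $\mu_a=1/(1+w/2+aw/4)$. Then $\mu_0-\mu_1\ge2w/21$. By Lemma~\ref{lem:real}(a), each row $i$ of type $(g,c)$ satisfies
\[
|(Pv)_i-\mu_{\sigma_{gc}}|\le3\zeta\le0.0015w.
\]
Average $o$ over the $u$ rows of this type, and guess the bit $a$ for which $\mu_a$ is closer to the average. If the guess is wrong, the average of $o_i-(Pv)_i$ over these rows has magnitude at least $w/21-0.0015w\ge w/22$. These rows then contribute at least $uw^2/484$ to $\norm{o-Pv}^2$. Since $t=kpu$, at most $kp/10$ guesses are wrong.

By averaging, fix the random coins so that the scheme succeeds for at least $2/3$ of all $\sigma$. The string of guesses is now a function of the $s$-bit summary alone. A Hamming ball of radius $kp/10$ contains at most $2^{H(1/10)kp}\le2^{kp/2}$ strings, where $H$ is the binary entropy. Therefore $2^s2^{kp/2}\ge\frac23\,2^{kp}$, and $s\ge kp/2-1=\Omega(\Lambda)$.

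\emph{One exempt column.} Use the same construction with
\[
w=\eta,\qquad k=\lfloor\gamma/\eta\rfloor,\qquad u=h=1,\qquad t=kp,\qquad r=\lfloor n/(4k)\rfloor,
\]
and place the reference key first. Now $kp=\Omega(\Lambda_3)$ and $kp\le\Lambda_3$. Also $64\le k\le t\le\sqrt{npy/32}\le n/8$. The hidden and decoy columns satisfy their bound because $16tkw^2/n\le16p\gamma^2/n=\alpha/2$. The bound for the background is unchanged. All column sums of $P^0$ are at most $t$, and $\norm v=1$. Thus $\eps^2\norm P^2\norm v^2\le1.01\eps^2t\le w^2t/4840$, as in~\eqref{eq:budget}. The arguments for free entries and decoding apply unchanged.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:set}}
\emph{Parameters.} Put
\[
R=\Big\lfloor\frac{\kappa^2}{100\eps^2}\Big\rfloor,\quad k=\Big\lfloor\frac{\alpha R}{128}\Big\rfloor,\quad N=kR,\quad
u=\Big\lfloor\frac nN\Big\rfloor,\quad r=\Big\lfloor\frac n{4k}\Big\rfloor,\quad b=\Big\lfloor\frac{r^2}{8\kappa^2n}\Big\rfloor .
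\]
The hypotheses give $R\ge8$, $N\le n$, $r\ge n/(8k)\ge\kappa$, and $k=\Theta(\alpha\kappa^2/\eps^2)$. It follows that $2/R\le u/r\le8/R$ and $b\ge\lfloor n\eps^4/(\alpha^2\kappa^6)\rfloor$. Let $\mu=b\kappa/r$, which is at most $1/32$.

\emph{The instances.} There is one instance for each $k$-element set $X\subseteq[N]$, and $V$ is any fixed matrix. Give $u$ rows to each type $g\in[N]$, and give type $0$ to any remaining rows. The columns of $A^0$ are of three kinds.
\begin{itemize}
\item For each $g\in X$ there are $r$ hidden keys, with entry $\kappa/(2r)$ in the rows of type $g$.
\item If $b\ge1$, divide all rows into $\lceil n/(8b)\rceil$ fixed blocks of size at most $8b$. Each block has $b$ decoy keys, with entry $\kappa/r$ in its rows. There are at most $n/8+b\le n/4$ decoy keys.
\item The remaining keys form a background set $G$ with $|G|\ge n/2$. They have entry $(1-\mu)/|G|$ in every row.
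\end{itemize}
All other entries are zero. A row sums to $1+\kappa/2$ if its type is in $X$, and to $1$ otherwise.

A query of type $g$ in block $f$ is $(1,\xi(g),\xi(f))$, with $f=0$ if $b=0$. A hidden key for $g$ is $(\beta_j,\psi(g),0)$, a decoy key for block $f$ is $(\beta_j,0,\psi(f))$, and a background key is $(\beta_j,0,0)$. Pad these vectors from dimension $7$ to $d$ with zeros. Lemma~\ref{lem:real} applies, and the condition number is at most $\kappa$.

The entries in a hidden column of $P^0$ are at most $1/r$. So this column has sum at most $u/r\le1$, and its squared norm times $n$ is at most $nu/r^2\le64k/R\le\alpha/2$. For a decoy column the two quantities are at most $8\mu\le1$ and $8nb\kappa^2/r^2\le1$. For a background column they are at most $2$ and $4$. Hence the input is $\alpha$-bounded and $\norm P^2\le3$.

Only the hidden keys depend on $X$. In every row their entries are smaller than the $b$ decoy entries, so the free entries do not depend on $X$.

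\emph{Decoding.} Suppose that $Z$ satisfies~\eqref{eq:norm}, and let $E=(Z-D^{-1})A$. Then $\norm E^2\le3\eps^2$. Let $\widehat X$ be the set of types $g\in[N]$ whose rows have average $Z_{ii}$ at most $2/3$. We have $1/D_i\le0.34$ on types in $X$, and $1/D_i\ge0.99$ on the other types. So whenever $X$ and $\widehat X$ disagree about $g$,
\begin{equation}\label{eq:mis}
\sum_{i\text{ of type }g}(Z_{ii}-1/D_i)^2\ge0.32^2u\ge u/10 .
\end{equation}

Suppose that $g\in X\setminus\widehat X$. Let $x$ be the indicator of its hidden keys, scaled to unit length. Then $(Ax)_i\ge0.49\kappa/\sqrt r$ on the rows of type $g$. By~\eqref{eq:mis},
\[
\norm{Ex}^2\ge0.024\,\kappa^2u/r\ge0.048\,\kappa^2/R>3\eps^2,
\]
a contradiction. Thus $X\subseteq\widehat X$.

Now let $x$ be the indicator of $G$, scaled to unit length. Then $(Ax)_i\ge0.96/\sqrt n$ in every row. By~\eqref{eq:mis}, each $g\in\widehat X\setminus X$ contributes at least $0.092u/n\ge1/(22N)$ to $\norm{Ex}^2$. Therefore $|\widehat X|\le k+66\eps^2N\le N/4$.

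Fix the coins so that the scheme succeeds for at least $2/3$ of the sets $X$. There are at most $2^s$ possible sets $\widehat X$. A set of size at most $N/4$ contains at most a $4^{-k}$ fraction of the $k$-element subsets of $[N]$. Hence $2^s4^{-k}\ge2/3$, and $s\ge2k-1$.
\end{proofof}

We turn to the upper bounds. Throughout, write
\[
\Delta=ZD-I,\qquad \delta_i=\widehat D_i/D_i-1 .
\]
Then $ZA-P=\Delta P$ and $\delta=P(S^\top S-I)\one$. Lemma~\ref{lem:sample}(a) gives
\begin{equation}\label{eq:delta}
\E\norm\delta^2\le2n\alpha/m .
\end{equation}

\begin{proofof}{Lemma~\ref{lem:filter}}
Call row $i$ \emph{bad} if $\delta_i<-1/2$, and \emph{good} otherwise. There are at most $4\norm\delta^2$ bad rows, so their expected number is at most $8n\alpha/m$.

A good row has $B_{i\ell}\le2P_{ij_\ell}$. The good rows therefore contribute at most $4\alpha/n$ to $\sum_{i\in U}B_{i\ell}^2$. Conditioned on the past, each execution of line~\ref{line:filter} removes a bad row with probability at least $1/2$. So the expected number of executions is at most $16n\alpha/m$. Line~\ref{line:trim} removes at most $401n\alpha/m$ rows, since $m\le n$ and $\alpha\ge1$. Thus $\E[n-|U|]\le417n\alpha/m$.

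Apply Lemma~\ref{lem:schur} to $E_{i\ell}=(ZA-P)_{ij_\ell}$, for which $E\,\diag(\sqrt\omega)=(ZA-P)S^\top$. Each column of $E$ is a difference of two nonnegative vectors, with squared norms at most $8\alpha/n$ and $\alpha/n$. Its norm is therefore at most $3\sqrt{\alpha/n}$. Also
\[
\rho_i=|Z_{ii}-1/D_i|\,\widehat D_i=
\begin{cases}|\delta_i|&i\in U,\\ 1+\delta_i&i\notin U.\end{cases}
\]
Hence $\E\norm\rho^2\le2\E\norm\delta^2+2\E[n-|U|]\le900n\alpha/m$, and
\[
\E\norm{(ZA-P)S^\top}^2\le3\sqrt{\alpha/n}\cdot30\sqrt{n\alpha/m}=90\alpha/\sqrt m .
\]

By Markov's inequality, with probability at least $0.98$ there are fewer than $400n\alpha/m$ bad rows. In that event, line~\ref{line:trim} removes either every row or at least one good row. So every surviving row has $\widehat D_i\ge\frac12\min_{i'}D_{i'}$. It follows that $0\le Z_{ii}D_i\le2\kappa$ for all $i$, and $\norm\Delta\le2\kappa$.
\end{proofof}

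\begin{proofof}{Theorem~\ref{thm:alg}}
Computing $B$ takes $O(nmd)$ operations. For each column, a binary tree of partial sums can be built in $O(n)$ operations, after which each removal takes $O(\log n)$. There are at most $n$ removals in total.

(a) We may assume $V\ne0$. Decompose the error as
\[
\widehat O-PV=(ZA-P)S^\top\cdot SV+P(S^\top S-I)V .
\]
The matrix $V^\top S^\top SV$ has expectation $V^\top V$. Its summands have norm at most $2\norm V_F^2/m\le2d\norm V^2/m$. By~\eqref{eq:chernoff}, we have $\norm{SV}^2\le2\norm V^2$ except with probability $de^{-m/(6d)}\le0.02$. Apply Markov's inequality to Lemma~\ref{lem:filter} and to Lemma~\ref{lem:sample}(a), each with failure probability $0.02$. With probability at least $0.94$,
\[
\norm{\widehat O-PV}\le O\big(\sqrt\alpha\,m^{-1/4}+\sqrt{d\alpha/m}\big)\norm V .
\]
For large $C$ this is at most $\eps\norm V\le\eps\norm P\norm V$.

(b) Multiply the inequality of Lemma~\ref{lem:sample}(b) by $\Delta$ on both sides. Together with Lemma~\ref{lem:filter} and Markov's inequality, this gives
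\[
\norm{\Delta P}^2\le2\norm{\Delta PS^\top}^2+\lambda\norm\Delta^2\le\frac{9000\alpha}{\sqrt m}+\frac{128\alpha\kappa^2\ln n}{m}
\]
with probability at least $0.96-1/n$. For large $C$ the right side is at most $\eps^2$. The probability is at least $0.9$ because $n\ge m\ge C$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
The lower bound is Lemma~\ref{lem:bits}. For the upper bound, let $m=\lceil C\Lambda\ln n/d\rceil$ for a large constant $C$. We will send $O(md)$ numbers of $O(\log n)$ bits each. If $m>n$, send $K$ and $V$ in full. Otherwise draw a uniform sample of size $m$ and send the sampled keys.

\emph{Fitting the values.} The condition $n\ge d\alpha/\eps^2$ implies that each $\Lambda_i$ is at least $d\alpha/\eps^2$. Thus $\lambda\le32\eps^2/C$. With probability at least $0.9-1/n$, the inequality of Lemma~\ref{lem:sample}(b) holds and $\norm\delta^2\le20n\alpha/m$. Suppose that both hold.

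Let $M=[\sqrt2PS^\top,\ \sqrt\lambda I]$, so that $PP^\top\preceq MM^\top$. The matrix $W=M^\top(MM^\top)^{-1}P$ satisfies $MW=P$ and $\norm W\le1$. Let $Y$ be $\sqrt2$ times the first $m$ rows of $WV$. Then
\begin{equation}\label{eq:fit}
\norm Y\le\sqrt2\norm V,\qquad\norm{PS^\top Y-PV}\le\sqrt\lambda\norm V .
\end{equation}
The encoder sends $Y$. The decoder outputs $ZAS^\top Y=(I+\Delta)PS^\top Y$, for a matrix $Z$ specified below. By~\eqref{eq:fit}, it is enough to make $\norm{\Delta PS^\top Y}\le\frac\eps2\norm P\norm V$.

\emph{The case $\Lambda=\Lambda_1$.} The decoder computes $Z$ by Algorithm~\ref{alg} on this sample. By Lemma~\ref{lem:filter}, outside an event of probability $0.1$ we have $\norm{\Delta PS^\top}^2\le900\alpha/\sqrt m\le900\eps^2/\sqrt C$. This suffices for large $C$.

\emph{The other two cases.} Here $\Lambda\ge\sqrt{nd\alpha}$. This is clear for $\Lambda_3$. For $\Lambda_2$ it follows from $\Lambda_2=\Lambda_1^{1/3}(\sqrt{nd\alpha})^{2/3}\le\Lambda_1$.

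The encoder sends $i$ and $\ln D_i$ for the $\min\{n,md\}$ rows with the largest $|\delta_i|$. The decoder sets $Z_{ii}=1/D_i$ on these rows and $Z_{ii}=1/\widehat D_i$ on the rest. Each remaining row has
\[
|\delta_i|\le\theta:=\frac{\norm\delta}{\sqrt{md}}\le\frac{\sqrt{20nd\alpha}}{md}\le\frac{\sqrt{20nd\alpha}}{C\Lambda}\le\frac12 .
\]
On such a row $\Delta_{ii}=-\delta_i/(1+\delta_i)$, and on the transmitted rows $\Delta_{ii}=0$. So $\norm\Delta\le2\theta$.

If $\Lambda=\Lambda_3$, then $\theta\le5\eps/C$. By~\eqref{eq:fit}, $\norm{\Delta PS^\top Y}\le2\theta(\norm P+\sqrt\lambda)\norm V$, which suffices.

If $\Lambda=\Lambda_2$, apply Lemma~\ref{lem:schur} to the sampled columns of $\Delta P$. Their norms are at most $2\theta\sqrt{\alpha/n}$, and $\rho_i\le|\delta_i|$. Therefore
\[
\norm{\Delta PS^\top}^2\le2\theta\sqrt{\alpha/n}\,\norm\delta\le\frac{40\,\alpha^{3/2}n^{1/2}d}{(md)^{3/2}}\le\frac{40\eps^2}{C^{3/2}},
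\]
which again suffices.

\emph{Precision.} Each $\ln D_i$ has magnitude $n^{O(1)}$. Round it to within $n^{-10}$, and round the entries of $Y$ to within $n^{-10}\norm V$. This takes $O(\log n)$ bits per number. The entries of $ZAS^\top$ are at most $\sqrt n$, so the output changes by $O(n^{-5})\norm V$ in norm. This is negligible because $\eps\ge n^{-1/2}$. The total size is $O(md\log n)=O(\Lambda\log^2n)$, and the success probability is at least $0.8-1/n$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:exp}}
The upper bound is Theorem~\ref{thm:alg}(b). In the stated range $\Lambda=\Lambda_1$, so Lemmas~\ref{lem:bits} and~\ref{lem:set} show that every summary has $\Omega(d\alpha^2/\eps^4+\alpha\kappa^2/\eps^2)$ bits. For $d=7$, a list of $m$ keys with their indices and weights takes $O(m\log n)$ bits. This gives the lower bound on $m$.

For the last claim, $O(\kappa^2\alpha^2\eps^{-4}\log n)$ keys suffice. Conversely, let one of $\kappa$, $\alpha$ and $1/\eps$ be a small positive power of $n$, and hold the other two constant. The lower bound then forces the corresponding exponent to be at least $2$, $2$ or $4$.
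\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sink}}
The lower bound is the last statement of Lemma~\ref{lem:bits}. For the upper bound, write $A=A'+A''$, where $A''$ keeps the first $c$ columns and is zero elsewhere. The encoder sends the first $c$ keys and values, so the decoder knows $A''$ and $A''V$.

Take $m=\lceil C\Lambda_3\ln n/d\rceil$, and send everything if $m>n$. Otherwise sample uniformly and define $\widehat D_i=(A''\one+A'S^\top S\one)_i$. Lemma~\ref{lem:sample} applies to $P'=D^{-1}A'$. Since $\delta=P'(S^\top S-I)\one$, the bound~\eqref{eq:delta} still holds. As in the proof of Theorem~\ref{thm:main}, the encoder obtains $Y$ with $\norm{P'S^\top Y-P'V}\le\sqrt\lambda\norm V$. Sending the $\min\{n,md\}$ worst normalizers gives $\norm\Delta\le10\eps/C$.

The decoder outputs
\[
Z(A''V+A'S^\top Y)=(I+\Delta)\big(PV+P'S^\top Y-P'V\big).
\]
Its error is at most $\big(\norm\Delta(\norm P+\sqrt\lambda)+\sqrt\lambda\big)\norm V$, which is below $\frac\eps2\norm P\norm V$ for large $C$. Rounding as before gives a scheme of size $O(\Lambda_3\log^2n)$.
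\end{proofof}

\end{document}
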